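\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Pin}{\mathcal{P}_{inex}}
\newcommand{\Sin}{S_{inex}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact eigenvalue region of inexact constraint preconditioning\\
for KKT systems with prescribed block spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
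\maketitle

\begin{abstract}
This work concerns the spectrum of KKT matrices under inexact constraint preconditioning, where both the (1,1) block and its Schur complement are approximated. Bellavia, De Simone, di Serafino and Morini enclosed this spectrum in an interval and a rectangle, assuming that the preconditioned (1,1) block has eigenvalues below 2. We remove the assumption and replace the enclosure by a necessary and sufficient condition: given all the eigenvalues of the two preconditioned blocks, we determine exactly which complex numbers can be eigenvalues of the preconditioned KKT matrix. The result holds for real matrices of every fixed size, with zero or nonzero (2,2) block. From it we obtain the optimal region when only extreme eigenvalues are known, and the exact threshold for the spectrum to stay in the right half-plane. We also bound the number of nonreal eigenvalues sharply in terms of inertia, and apply the analysis to preconditioners updated by low-rank corrections.
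\end{abstract}

\section{Introduction}

Interior point methods for the convex quadratic program
\begin{equation}\label{qp}
\mbox{minimize } \tfrac12x^TQx+c^Tx\quad
\mbox{subject to } A_1x\ge b_1,\;\; A_2x=b_2,\;\; 0\le x\le u
\end{equation}
spend most of their time on symmetric indefinite KKT systems. A constraint preconditioner (CP) simplifies the (1,1) block of such a system and keeps the other blocks, and it yields a real positive spectrum \cite{d,kgw}. Applying it requires the factorization of a Schur complement. When this is too costly, the Schur complement is approximated too, which gives an \emph{inexact} CP \cite{bwy,ps}. Eigenvalues may then leave the real axis, and one needs to know where they can go.

Several kinds of analysis are available. Under one-sided conditions on the approximations the spectrum remains real, and it is bounded by roots of scalar quadratics \cite{sz,z}. Bounds that allow nonreal eigenvalues are given in \cite{bs,b,bm} and, for a whole family of block preconditioners, in \cite{n14}. Inexact CPs are studied as modifications of exact ones in \cite{ss}, and norm estimates for the associated iterations appear in \cite{bwy,cw,n19}. Our starting point is Theorem~2.1 of Bellavia, De Simone, di Serafino and Morini \cite{bddm}, which builds on \cite{bs} and supports a procedure for updating CPs. It bounds real and imaginary parts separately by means of extreme eigenvalues, and it requires the preconditioned (1,1) block to have eigenvalues below 2.

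Here we determine the set that such bounds enclose. We prescribe the \emph{entire} spectra of the preconditioned (1,1) block and Schur complement, and characterize the possible eigenvalues by explicit scalar conditions (Theorem~\ref{main}). No scaling assumption is needed. We then derive the exact region for prescribed extreme eigenvalues (Theorem~\ref{extreme}), whose nonreal part is bounded by circles and two quartic curves. Every enclosure that depends only on these extreme eigenvalues must contain this region. We are not aware of an earlier determination of either set.

The proof reduces the problem to the singularity of a sum of two normal matrices with known spectra. For complex matrices, that question was answered by Wielandt \cite{w} and revisited by Li, Poon and Sze \cite{lps} through Davis--Wielandt shells. Our comparison of moments is an explicit version of their idea. To obtain real KKT matrices of the same size we use the Helton--Vinnikov theorem \cite{hv,lpr}.

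Section~\ref{sec2} recalls the bounds of \cite{bddm} and contains the new spectral analysis. Section~\ref{sec3} applies it to updated preconditioners, and Section~\ref{sec4} gives examples.

Throughout, $\|\cdot\|$ is the 2-norm, $\spec(M)$ is the set of eigenvalues of $M$, and $M^*$ is the conjugate transpose. Eigenvalues are counted with algebraic multiplicity.

\section{Inexact constraint preconditioners}\label{sec2}

The KKT matrices associated with (\ref{qp}) have the form
\[
\cA=\begin{bmatrix}Q+\Theta^{(1)}&A^T\\A&-\Theta^{(2)}\end{bmatrix},
\qquad A\in\R^{m\times n},\quad m\le n,
\]
with $Q+\Theta^{(1)}$ symmetric positive definite and $\Theta^{(2)}$ symmetric positive semidefinite. Let $G$ be a symmetric positive definite approximation of $Q+\Theta^{(1)}$. We assume that
\begin{equation}\label{schur}
S=AG^{-1}A^T+\Theta^{(2)}
\end{equation}
is positive definite. This holds if $A$ has full rank, and it makes $\cA$ nonsingular. A symmetric positive definite approximation $\Sin$ of $S$ defines the inexact CP
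\[
\Pin=\begin{bmatrix}I&0\\AG^{-1}&I\end{bmatrix}
\begin{bmatrix}G&0\\0&-\Sin\end{bmatrix}
\begin{bmatrix}I&G^{-1}A^T\\0&I\end{bmatrix}.
\]
The two preconditioned blocks are
\[
X=G^{-1/2}(Q+\Theta^{(1)})G^{-1/2},\qquad T=\Sin^{-1/2}S\Sin^{-1/2}.
\]

Let $a,b$ be the extreme eigenvalues of $X$, let $s,t$ be those of $T$, and let $\omega=\lambda_{\max}(\Sin^{-1}AG^{-1}A^T)$. In \cite{bddm} one has $G=\diag(Q+\Theta^{(1)})$, so $X$ has unit diagonal and $a<1<b$ unless $X=I$. For $b<2$ and $A$ of full rank, \cite[Theorem~2.1]{bddm} states that $\Pin^{-1}\cA$ has at most $2m$ nonreal eigenvalues, and that its eigenvalues satisfy
\begin{gather}
\min\{a,s(2-b)\}\le\lambda\le\max\{b,t(2-a)\}\quad\mbox{if }\lambda\in\R,\label{old1}\\
\tfrac12\big(a+s(2-b)\big)\le\re\lambda\le\tfrac12\big(b+t(2-a)\big)\quad\mbox{if }\lambda\notin\R,\label{old2}\\
|\im\lambda|\le\sqrt\omega\,\|I-X\|.\label{old3}
\end{gather}
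We strengthen each of these four assertions, for all values of $b$.

\subsection{Reduction to a quadratic matrix polynomial}

Fix the matrices $Q+\Theta^{(1)}$, $G$, $S$, $\Sin$ and an integer $p\ge0$. A real pair $(A,\Theta^{(2)})$ is \emph{admissible} if it satisfies (\ref{schur}) and $\Theta^{(2)}$ is positive semidefinite of rank at most $p$. Our aim is to find
\[
\Omega=\bigcup\big\{\spec(\Pin^{-1}\cA):\ (A,\Theta^{(2)})\mbox{ admissible}\big\}.
\]
Write $\Theta^{(2)}=EE^T$ with $E\in\R^{m\times p}$, let $N=n+p$, and set
\[
B=[B_1\ \ B_2]=\Sin^{-1/2}[AG^{-1/2}\ \ E],\qquad W=B^TB,\qquad \hat X=\diag(X,I_p).
\]
Then $BB^T=T$. Congruence with $\diag(G^{-1/2},\Sin^{-1/2})$ turns $\cA$ and $\Pin$ into
\begin{equation}\label{scaled}
\cA_0=\begin{bmatrix}X&B_1^T\\B_1&-B_2B_2^T\end{bmatrix},\qquad
\cP_0=\begin{bmatrix}I&B_1^T\\B_1&B_1B_1^T-I\end{bmatrix}.
\end{equation}
We shall use the matrix polynomial
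\[
\cF_W(\lambda)=(\lambda-1)^2I+(W-I)L(\lambda),\qquad L(\lambda)=I-\lambda(2I-\hat X),
\]
and its scalar counterpart
\begin{equation}\label{phi}
\begin{aligned}
\varphi_{\mu,\sigma}(\lambda)&=(\lambda-1)^2+(\sigma-1)\big(1-(2-\mu)\lambda\big)\\
&=\sigma(\lambda-1)^2-(\sigma-1)\lambda(\lambda-\mu)\\
&=\lambda^2-\big(\mu+\sigma(2-\mu)\big)\lambda+\sigma .
\end{aligned}
\end{equation}

\begin{lemma}\label{red}
For every admissible pair,
\begin{equation}\label{det}
\det\cF_W(\lambda)=\lambda^{N-m}(\lambda-1)^p\det(\lambda I-\Pin^{-1}\cA).
\end{equation}
The matrices $W$ that arise are exactly the real symmetric matrices whose eigenvalues are those of $T$ together with $N-m$ zeros.
\end{lemma}

\begin{proof}
For $\lambda\notin\spec(\hat X)$ let $\Phi=\lambda I-(\lambda-1)^2(\lambda I-\hat X)^{-1}$. Its trailing diagonal block is $I_p$, so the Schur complement of $\lambda I-X$ in $\lambda\cP_0-\cA_0$ is $B\Phi B^T-\lambda I$. Since $\det\cP_0=(-1)^m$,
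\[
\det(\lambda I-\Pin^{-1}\cA)=\det(\lambda I-X)\det(\lambda I_m-B\Phi B^T).
\]
Moreover,
\[
\lambda^{N-m}\det(\lambda I_m-B\Phi B^T)=\det(\lambda I_N-W\Phi),\qquad
(\lambda I-W\Phi)(\lambda I-\hat X)=\cF_W(\lambda).
\]
This proves the polynomial identity (\ref{det}).

The matrix $B^TB$ has the stated eigenvalues. Conversely, a real symmetric $W$ with these eigenvalues equals $VTV^T$ for some $V\in\R^{N\times m}$ with orthonormal columns. Take $B=T^{1/2}V^T$, $A=\Sin^{1/2}B_1G^{1/2}$ and $E=\Sin^{1/2}B_2$.
\end{proof}

We need two known facts about Hermitian matrices $M_1,M_2$ of order $N$, with eigenvalues $\xi_i$ and $\zeta_i$, respectively.
\begin{itemize}
\item[(F1)] $\det(M_1+M_2)$ lies between the minimum and the maximum of $\prod_i(\xi_i+\zeta_{\pi(i)})$ over all permutations $\pi$ (Fiedler \cite{f}).
\item[(F2)] There are real symmetric $M_1',M_2'$ of order $N$ with
\[
\det(z_0I+z_1M_1+z_2M_2)\equiv\det(z_0I+z_1M_1'+z_2M_2').
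\]
The left-hand side is a real ternary form, hyperbolic with respect to $(1,0,0)$ and equal to 1 there, so this is an instance of the Lax conjecture, proved in \cite{hv,lpr}.
\end{itemize}

\begin{lemma}\label{real}
For every complex Hermitian $W$ there is a real symmetric $W'$ with the same eigenvalues and with $\det\cF_{W'}\equiv\det\cF_W$.
\end{lemma}

\begin{proof}
Suppose first that $Y=(W-I)^{-1}$ exists. Then
\[
\det\cF_W(\lambda)=\det\big((1-2\lambda)I+\lambda\hat X+(\lambda-1)^2Y\big)/\det Y.
\]
Apply (F2) to $\hat X,Y$. The resulting matrices $X',Y'$ have the eigenvalues of $\hat X,Y$, so after a simultaneous orthogonal similarity $X'=\hat X$. Take $W'=I+(Y')^{-1}$. In general, apply this to $W+\varepsilon I$ and take a limit point of the resulting bounded family as $\varepsilon\downarrow0$.
\end{proof}

\subsection{Analysis of the eigenvalues}

Let $\Sigma_X=\spec(\hat X)$ and $\Sigma_S=\spec(W)$. Thus $\Sigma_X$ is $\spec(X)$, with 1 added if $p>0$, and $\Sigma_S$ is $\spec(\Sin^{-1}S)$, with 0 added if $N>m$.

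For a finite set $\Xi\subset\R$ define the possibly empty interval
\[
\cV(\Xi)=\operatorname{conv}\{-zz':\ z,z'\in\Xi,\ z\le0\le z'\}.
\]
It is the set of second moments of the probability distributions on $\Xi$ with mean zero. Indeed, these distributions form a polytope whose vertices are supported on at most two points $z\le0\le z'$, and each such pair supports exactly one of them, with second moment $-zz'$.

From now on we write
\[
d=|\lambda-1|^2,\qquad \rho=|\lambda|^2-1=d+2\re(\lambda-1).
\]
For nonreal $\lambda$ with $\rho\ne0$, let
\[
f(\mu)=\mu-1-\frac d\rho,\qquad
g(\sigma)=\frac{d}{\rho|\lambda|}\,\frac{\sigma-|\lambda|^2}{\sigma-1},
\]
and define the intervals
\[
\cV_X(\lambda)=\cV(f(\Sigma_X)),\qquad
\cV_S(\lambda)=\begin{cases}\cV(g(\Sigma_S))&\mbox{if }1\notin\Sigma_S,\\
\cV(g(\Sigma_S\setminus\{1\}))+[0,\infty)&\mbox{if }1\in\Sigma_S.\end{cases}
\]
A sum with the empty set is empty. We can now state the main result.

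\begin{theorem}\label{main}
The set $\Omega$ is characterized as follows.
\begin{itemize}
\item[(i)] A nonreal $\lambda$ belongs to $\Omega$ if and only if $|\lambda|\ne1$ and
\[
\cV_X(\lambda)\cap\cV_S(\lambda)\ne\emptyset .
\]
\item[(ii)] A real $\lambda\ne0,1$ belongs to $\Omega$ if and only if there are $\mu,\mu'\in\Sigma_X$ and $\sigma,\sigma'\in\Sigma_S$, not necessarily distinct, with
\begin{equation}\label{four}
\varphi_{\mu,\sigma}(\lambda)\,\varphi_{\mu',\sigma'}(\lambda)\,
\varphi_{\mu,\sigma'}(\lambda)\,\varphi_{\mu',\sigma}(\lambda)\le0 .
\end{equation}
\item[(iii)] $0\notin\Omega$, and $1\in\Omega$ if and only if $1\in\spec(X)\cup\spec(T)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) follows from the nonsingularity of $\cA$ and from
\begin{equation}\label{diff}
\cA_0-\cP_0=\diag(X-I,\ I-T).
\end{equation}
For $\lambda\ne0,1$, Lemmas~\ref{red} and~\ref{real} show that $\lambda\in\Omega$ exactly when $\cF_W(\lambda)$ is singular for some Hermitian $W$ with the prescribed eigenvalues.

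We begin with (i). Let $\eta=\lambda-1$. With a unit vector $u\in\mathbb C^N$ we associate
\[
e=u^*(\hat X-I)u,\qquad r=(\hat X-I)u-eu,\qquad v=L(\lambda)u=(\lambda e-\eta)u+\lambda r.
\]
Then $u^*r=0$, and $\cF_W(\lambda)u=0$ is equivalent to
\begin{equation}\label{eq1}
(W-I)v=-\eta^2u .
\end{equation}
Since $\lambda d-\rho\eta=-\eta^2$, whenever $e\rho=d$ we have
\begin{equation}\label{eq2}
r=f(\hat X)u,\qquad \rho v=-\eta^2u+\rho\lambda r .
\end{equation}

Suppose that (\ref{eq1}) holds. The number $v^*(W-I)v=-\bar\eta^2(\lambda e-\eta)$ is real, and the imaginary part of the right-hand side is $(e\rho-d)\im\lambda$. Hence $e\rho=d>0$, so $|\lambda|\ne1$ and (\ref{eq2}) holds. The squared norms of the spectral components of $u$ give a distribution on $f(\Sigma_X)$ with mean $u^*r=0$ and second moment $\delta=\|r\|^2$. Thus $\delta\in\cV_X(\lambda)$.

By (\ref{eq1}) and (\ref{eq2}), $(W-|\lambda|^2I)v=-\rho\lambda r$. Let $c_\sigma$ be the squared norm of the projection of $v$ on the eigenspace of $W$ for $\sigma\in\Sigma_S$. The Gram matrix of $(W-I)v$ and $(W-|\lambda|^2I)v$ gives
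\begin{equation}\label{gram}
\begin{gathered}
\sum c_\sigma(\sigma-1)^2=d^2,\qquad
\sum c_\sigma(\sigma-1)(\sigma-|\lambda|^2)=0,\\
\sum c_\sigma(\sigma-|\lambda|^2)^2=\rho^2|\lambda|^2\delta .
\end{gathered}
\end{equation}
Put $w_\sigma=c_\sigma(\sigma-1)^2/d^2$, and $c_1=0$ if $1\notin\Sigma_S$. Then (\ref{gram}) reads
\[
\sum_{\sigma\ne1}w_\sigma=1,\qquad\sum_{\sigma\ne1}w_\sigma g(\sigma)=0,\qquad
\sum_{\sigma\ne1}w_\sigma g(\sigma)^2+\frac{c_1}{|\lambda|^2}=\delta .
\]
Therefore (\ref{gram}) has a nonnegative solution if and only if $\delta\in\cV_S(\lambda)$. This proves necessity.

Conversely, let $\delta\in\cV_X(\lambda)\cap\cV_S(\lambda)$. There is a unit vector $u$ with $u^*f(\hat X)u=0$ and $\|f(\hat X)u\|^2=\delta$. For this vector $e\rho=d$, so (\ref{eq2}) holds. Take any Hermitian $W_0$ with the prescribed eigenvalues, and a vector $v_0$ whose spectral components have squared norms $c_\sigma$ solving (\ref{gram}). The pairs
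\[
\big((W_0-I)v_0,\ (W_0-|\lambda|^2I)v_0\big)\qquad\mbox{and}\qquad(-\eta^2u,\ -\rho\lambda r)
\]
have the same Gram matrix, so a unitary $U$ maps the first to the second. Subtracting the two members of each pair and using (\ref{eq2}) gives $Uv_0=v$. Hence $W=UW_0U^*$ satisfies (\ref{eq1}), and $\lambda\in\Omega$.

We turn to (ii). Let $\mu_i$ and $\sigma_i$, $1\le i\le N$, be the eigenvalues of $\hat X$ and $W$. If $L=L(\lambda)$ is nonsingular, then $\cF_W(\lambda)=(\eta^2L^{-1}+W-I)L$. By (F1), $\det\cF_W(\lambda)$ lies between the smallest and the largest of the numbers
\[
\Pi_\pi=\prod_{i=1}^N\varphi_{\mu_i,\sigma_{\pi(i)}}(\lambda).
\]
Since $L(\lambda)$ is singular for finitely many $\lambda$ only, this holds for all real $\lambda$ by continuity. If all the products in (\ref{four}) are positive, then no $\Pi_\pi$ vanishes and a transposition never changes its sign. All the $\Pi_\pi$ then have the same sign, and $\lambda\notin\Omega$.

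Finally, assume (\ref{four}). If a factor vanishes, say $\varphi_{\mu,\sigma}(\lambda)=0$, choose $W$ so that an eigenvector of $\hat X$ for $\mu$ is an eigenvector of $W$ for $\sigma$. This vector is annihilated by $\cF_W(\lambda)$. Otherwise the product is negative, which forces $\mu\ne\mu'$ and $\sigma\ne\sigma'$. Choose $W$ so that the plane spanned by eigenvectors of $\hat X$ for $\mu,\mu'$ is invariant, with eigenvalues $\sigma,\sigma'$. As the eigenvectors of $W$ rotate in this plane, the determinant of the corresponding block of $\cF_W(\lambda)$ moves continuously from $\varphi_{\mu,\sigma}\varphi_{\mu',\sigma'}$ to $\varphi_{\mu,\sigma'}\varphi_{\mu',\sigma}$. These values have opposite signs, so it vanishes somewhere.
\end{proof}

\begin{remark}
In \cite{bddm}, $\Theta^{(2)}$ is diagonal and $A$ has full rank. Neither restriction permits a smaller closed enclosure. An orthogonal change of the multipliers diagonalizes $\Theta^{(2)}$ and preserves the spectra of $X$, $T$ and $\Pin^{-1}\cA$. Full rank is automatic for $p=0$. For $p>0$ it holds on a dense set of admissible pairs: perturb $B_1$ to full rank and replace $B$ by $T^{1/2}(BB^T)^{-1/2}B$.
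\end{remark}

\begin{remark}\label{gersh}
The matrices $W$ in Lemma~\ref{red} form a connected set. Hence, if $\Omega$ splits into two disjoint closed sets, the number of eigenvalues in each is the same for all admissible pairs. It can be read off from a $W$ commuting with $\hat X$, for which the left-hand side of (\ref{det}) is $\prod_i\varphi_{\mu_i,\sigma_i}(\lambda)$.
\end{remark}

\subsection{Number of nonreal eigenvalues}

Let $n_+$ and $n_-$ be the numbers of eigenvalues of $X$ above and below 1, and define $m_+$ and $m_-$ likewise for $T$. By Theorem~\ref{main}, no nonreal eigenvalue lies on the unit circle. The next result counts those on either side.

\begin{theorem}\label{count}
The matrix $\Pin^{-1}\cA$ has at most $2\min\{n_+,m_+\}$ nonreal eigenvalues outside the unit circle, and at most $2\min\{n_-,m_-\}$ inside it.

Furthermore, let $\lambda_1,\dots,\lambda_k$ be eigenvalues with positive imaginary part, all outside (all inside) the unit circle, and let $\mu_1,\dots,\mu_k$ be the $k$ largest (smallest) eigenvalues of $X$. Then
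\begin{equation}\label{sum}
\sum_{j=1}^k\frac{\big||\lambda_j|^2-1\big|}{|\lambda_j-1|^2}\ \ge\ \sum_{j=1}^k\frac1{|\mu_j-1|}.
\end{equation}
Finally, every nonreal eigenvalue satisfies
\begin{equation}\label{discs}
|\lambda-\mu|\le\sqrt\omega\,|\mu-1|\quad\mbox{for some }\mu\in\spec(X).
\end{equation}
\end{theorem}

\begin{proof}
A Schur form of $\cP_0^{-1}\cA_0$ gives $\cA_0Z=\cP_0Z\Lambda$, where $Z$ has $k$ independent columns and $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_k$. Then
\[
(Z^*\cP_0Z)\Lambda=Z^*\cA_0Z=\Lambda^*(Z^*\cP_0Z).
\]
As $\Lambda$ and $\Lambda^*$ have disjoint spectra, $Z^*\cP_0Z=Z^*\cA_0Z=0$. Split $Z$ into blocks $Z_1,Z_2$ according to (\ref{scaled}), and let $U=Z_1+B_1^TZ_2$. Using (\ref{diff}) we obtain
\begin{equation}\label{neutral}
U^*U=Z_2^*Z_2,\qquad K:=Z_1^*(X-I)Z_1=Z_2^*(T-I)Z_2 .
\end{equation}
If $Uc=0$, then $Z_2c=0$ and so $Z_1c=0$. Thus $U$ has independent columns. The first block row of $\cA_0Z=\cP_0Z\Lambda$ is
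\begin{equation}\label{row}
(X-I)Z_1=U(\Lambda-I),
\end{equation}
so $Z_1$ has independent columns too, and $Z_1^*U=K(\Lambda-I)^{-1}$. Substituting $B_1^TZ_2=U-Z_1$ into $Z^*\cA_0Z=0$ now gives
\begin{equation}\label{lyap}
KD+D^*K=Z_1^*Z_1+Z_2^*B_2B_2^TZ_2,\qquad D=\tfrac12I+(\Lambda-I)^{-1}.
\end{equation}
The right-hand side is positive definite, and the eigenvalues of $D$ have real parts $(|\lambda_j|^2-1)/(2|\lambda_j-1|^2)$.

If all $|\lambda_j|>1$, Lyapunov's theorem shows that $K$ is positive definite, and (\ref{neutral}) gives $k\le\min\{n_+,m_+\}$. Multiply (\ref{lyap}) by $K^{-1}$ and take traces. The left-hand side of (\ref{sum}) is then at least $\tr(K^{-1}Z_1^*Z_1)=\sum_j1/\theta_j$, where the $\theta_j$ are the eigenvalues of the compression of $X-I$ to the range of $Z_1$. With both lists in decreasing order, Cauchy interlacing gives $0<\theta_j\le\mu_j-1$, and (\ref{sum}) follows. If all $|\lambda_j|<1$, use $-K$, $-D$ and $I-X$ instead.

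For $k=1$, (\ref{row}) can be written as $U=(X-\lambda I)^{-1}(X-I)B_1^TZ_2$. Since $\|U\|=\|Z_2\|\ne0$ and $\|B_1\|^2=\omega$, taking norms gives (\ref{discs}).
\end{proof}

\begin{remark}
The total count is at most $2m$, and (\ref{discs}) implies (\ref{old3}). Both counts are attained simultaneously for any prescribed $n_\pm,m_\pm$. To see this, take $p=0$ and diagonal $X$ and $W$, and pair $\mu=3/2$ with $\sigma=2$, and $\mu=1/2$ with $\sigma=1/2$, as often as possible. In both cases $\varphi_{\mu,\sigma}$ has nonreal roots of modulus $\sqrt\sigma$.
\end{remark}

\subsection{Bounds from the extreme eigenvalues}

Suppose now that we only know
\begin{equation}\label{data}
\spec(X)\subset[a,b],\quad 0<a<1<b,\qquad\spec(\Sin^{-1}S)\subset[s,t],\quad s>0 .
\end{equation}
Let $\alpha=1-a$, $\beta=b-1$ and $\ell=\alpha\beta\rho+(\beta-\alpha)d$, and define
\begin{align*}
\Omega_0&=[a,b]\cup\{\lambda\in\R:\ \varphi_{\mu,\sigma}(\lambda)=0\mbox{ for some }\mu\in[a,b],\ \sigma\in[s,t]\},\\
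\Omega_+&=\{\lambda\notin\R:\ d\le\beta\rho,\ \ |\lambda|^2\ge s,\ \ d^2\le(t-1)\ell\},\\
\Omega_-&=\{\lambda\notin\R:\ d\le-\alpha\rho,\ \ |\lambda|^2\le t,\ \ d^2\le(s-1)\ell\}.
\end{align*}

\begin{theorem}\label{extreme}
Under (\ref{data}), the spectrum of $\Pin^{-1}\cA$ lies in $\Omega_0\cup\Omega_+\cup\Omega_-$. Conversely, each point of this set is an eigenvalue for a problem in which $\Theta^{(2)}=0$, $A$ has full rank, $G=\diag(Q+\Theta^{(1)})$, and $a,b,s,t$ are the extreme eigenvalues of $X$ and $\Sin^{-1}S$.
\end{theorem}

\begin{proof}
We have $\Sigma_X\subset[a,b]$ and $\Sigma_S\subset\{0\}\cup[s,t]$. Let $\lambda\ne0$ be real and outside $\Omega_0$. Since $\varphi_{\mu,0}(\lambda)=\lambda(\lambda-\mu)$, for each $\sigma\in\Sigma_S$ the function $\mu\mapsto\varphi_{\mu,\sigma}(\lambda)$ has no zero on $[a,b]$. All the products in (\ref{four}) are therefore positive, and $\lambda$ is not an eigenvalue.

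Let $\lambda$ be nonreal with $\rho\ne0$, and put $e=d/\rho$. Let $\cJ$ be the interval with endpoints $1$ (excluded) and $|\lambda|^2$ (included), and let $\hat\sigma$ be the point of $[s,t]$ nearest to $|\lambda|^2$. Direct computation gives
\begin{equation}\label{ids}
(e+\alpha)(\beta-e)=\frac\ell\rho-e^2,\qquad
-g(0)g(\sigma)=\frac{e^2\rho}{\sigma-1}-e^2 .
\end{equation}
We claim that $\lambda\in\Omega_+\cup\Omega_-$ is equivalent to
\begin{equation}\label{three}
-\alpha\le e\le\beta,\qquad\hat\sigma\in\cJ,\qquad-g(0)g(\hat\sigma)\le(e+\alpha)(\beta-e).
\end{equation}
The first condition is the first inequality defining $\Omega_+$ if $\rho>0$, or $\Omega_-$ if $\rho<0$. By (\ref{ids}) it implies $d^2\le\rho\ell$, so $\ell$ has the sign of $\rho$. Given the second condition, the third is $d^2\le(\hat\sigma-1)\ell$. If $\rho>0$, the second condition means $t>1$ and $s\le|\lambda|^2$, and then $\hat\sigma=\min\{t,|\lambda|^2\}$. The third reduces to $d^2\le(t-1)\ell$, which itself forces $t>1$. If $\rho<0$, the second condition means $s<1$ and $|\lambda|^2\le t$, and then $\hat\sigma=\max\{s,|\lambda|^2\}$. The third reduces to $d^2\le(s-1)\ell$, which forces $s<1$. The claim follows.

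Assume that $\lambda$ is an eigenvalue, so that $\cV_X(\lambda)$ meets $\cV_S(\lambda)$. Since $\cV_X(\lambda)$ is nonempty, $-\alpha\le e\le\beta$ and
\begin{equation}\label{vx}
\cV_X(\lambda)\subset[0,(e+\alpha)(\beta-e)].
\end{equation}
The function $g$ is a nonzero multiple of $h(\sigma)=1-\rho/(\sigma-1)$, which is nonpositive exactly on $\cJ$. Since $\cV_S(\lambda)$ is nonempty and $0\notin\cJ$, the interval $[s,t]$ meets $\cJ$. Hence $\hat\sigma\in\cJ$.

If $\hat\sigma=|\lambda|^2$, then $g(\hat\sigma)=0$ and (\ref{three}) holds. Otherwise $h\le h(\hat\sigma)<0$ on $[s,t]\cap\cJ$, and every other $\sigma\ne1$ in $[s,t]$ is separated from $|\lambda|^2$ by the point 1. Such a $\sigma$ satisfies $h(\sigma)>h(0)=1+\rho>0$: for $\rho>0$ because $0<\sigma<1$, and for $\rho<0$ because $h(\sigma)>1$. Thus every element of $\cV_S(\lambda)$ is at least $-g(0)g(\hat\sigma)$. Together with (\ref{vx}), this proves (\ref{three}).

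For the converse take $p=0$ and $n>m$, so that $0\in\Sigma_S$. If (\ref{three}) holds, include $a,1+e,b$ in $\spec(X)$ and $s,\hat\sigma,t$ in $\spec(T)$. Then (\ref{vx}) is an equality, and $-g(0)g(\hat\sigma)$ belongs to both $\cV_X(\lambda)$ and $\cV_S(\lambda)$. If $\lambda\in\Omega_0$, then $\varphi_{\mu,\sigma}(\lambda)=0$ for some $\mu\in[a,b]$ and $\sigma\in\{0\}\cup[s,t]$. Include $a,\mu,b$ in $\Sigma_X$ and $s,\sigma,t$ in $\Sigma_S$. In both cases Theorem~\ref{main} provides $A$, which has full rank because $p=0$.

It remains to arrange the form of $G$. By appending sufficiently many eigenvalues close to 1 we can make $\tr X=n$. By Horn's theorem on diagonals \cite{horn}, there is then a real symmetric $X$ with these eigenvalues and unit diagonal. Take $\Theta^{(1)}=aI$, $Q=X-aI$ and $G=I$.
\end{proof}

We extract some bounds that are easy to evaluate. Let $\lambda_-(\mu,\sigma)\le\lambda_+(\mu,\sigma)$ be the roots of $\varphi_{\mu,\sigma}$ when they are real. For $\tau\ne0$, let $R(\tau)$ be the unique positive root of
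\[
R^3=\kappa\tau R+2\alpha\beta|\tau|,\qquad\kappa=\alpha\beta+\beta-\alpha .
\]

\begin{corollary}\label{bounds}
Assume (\ref{data}) and let $\lambda$ be an eigenvalue of $\Pin^{-1}\cA$.
\begin{itemize}
\item[(i)] If $\lambda>0$, then
\[
\min\big\{a,\lambda_-(b,\min\{s,1\})\big\}\le\lambda\le\max\big\{b,\lambda_+(a,\max\{t,1\})\big\}.
\]
If $\lambda<0$, then $(b-2)\sqrt t\ge b$ and $\lambda_-(b,t)\le\lambda\le\lambda_+(b,t)$. All these endpoints can be attained.
\item[(ii)] If $\lambda$ is nonreal and $|\lambda|<1$, then $s<1$, $|\lambda-1|\le R(s-1)$, and $\lambda$ lies in the disc with diameter $[a/(2-a),1]$.
\item[(iii)] If $\lambda$ is nonreal and $|\lambda|>1$, then $t>1$, $|\lambda-1|\le R(t-1)$, and
\[
\re\lambda\ge1-\tfrac12(t-1)\max\{b-2,0\}.
\]
If also $b<2$, then $\lambda$ lies in the disc with diameter $[1,b/(2-b)]$.
\item[(iv)] Conditions (\ref{data}) guarantee that all eigenvalues have positive real part if and only if
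\[
(b-2)(t-1)<2 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $\lambda\in\Omega_0\setminus[a,b]$ be a root of $\varphi_{\mu,\sigma}$. By the second form in (\ref{phi}), $\sigma<1$ if $0<\lambda<a$, and $\sigma>1$ if $\lambda>b$ or $\lambda<0$. By the first form,
\[
0<(\lambda-1)^2=(\sigma-1)\big((2-\mu)\lambda-1\big).
\]
In these three cases the right-hand side does not decrease when $(\mu,\sigma)$ is replaced by $(b,s)$, $(a,t)$ and $(b,t)$, respectively. Hence $\lambda$ lies between the roots of $\varphi_{b,s}$, $\varphi_{a,t}$ or $\varphi_{b,t}$. In the last case both roots are negative, since their product is $t$. This means $b+t(2-b)\le-2\sqrt t$, that is, $(b-2)\sqrt t\ge b$. The endpoints in (i) belong to $\Omega_0$, so they can be attained.

The discs in (ii) and (iii) are the sets $d\le-\alpha\rho$ and $d\le\beta\rho$. The conditions $s<1$ and $t>1$ were obtained in the proof of Theorem~\ref{extreme}. Since $\ell=\kappa d+2\alpha\beta\re(\lambda-1)$, the inequality $d^2\le\tau\ell$ implies
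\[
|\lambda-1|^3\le\kappa\tau|\lambda-1|+2\alpha\beta|\tau|,
\]
and so $|\lambda-1|\le R(\tau)$.

For the real part in (iii), write $2\re\lambda=2-\rho(e-1)$ with $e=d/\rho\le\beta$. Only $e>1$ needs attention. From $d^2\le(t-1)\ell$ and $\alpha<1$ we get $e^2\rho\le(t-1)(\beta e+\beta-e)$, while
\[
(e-1)(\beta e+\beta-e)=(\beta-1)e^2-(\beta-e)\le(\beta-1)e^2 .
\]
Hence $\rho(e-1)\le(t-1)(b-2)$.

Finally, the roots of $\varphi_{b,t}$ have sum $2-(b-2)(t-1)$. If the sum is positive, (i) excludes negative eigenvalues, and (ii)--(iii) give $\re\lambda>0$ for the nonreal ones. Otherwise some root has nonpositive real part, and it occurs as an eigenvalue for a suitable $W$ commuting with $\hat X$.
\end{proof}

\begin{remark}\label{compare}
For $b<2$, the converse part of Theorem~\ref{extreme} shows that our region is contained in (\ref{old1})--(\ref{old2}). The real endpoints can be compared directly. For $t>1$ we have $\varphi_{a,t}(a)>0>\varphi_{a,t}(1)$, so $\lambda_-(a,t)>a$. For $s<1$ we have $\varphi_{b,s}(1)<0<\varphi_{b,s}(b)$, so $\lambda_+(b,s)<b$. The sum and the product of the roots then give
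\[
\lambda_+(a,t)<t(2-a),\qquad\lambda_-(b,s)>s/b>s(2-b).
\]
For nonreal eigenvalues the gain is qualitative. With $\Theta^{(2)}=0$, the rectangle (\ref{old2})--(\ref{old3}) grows without bound as $t\to\infty$, whereas our two discs do not depend on $\Sin$. As $s,t\to1$, the rectangle keeps a positive size, whereas $\Omega_\pm$ shrink to the point 1 at the rate $R(\tau)\sim(2\alpha\beta|\tau|)^{1/3}$. This rate is exact. For small $t-1>0$, real points just below $1+R(t-1)$ satisfy the three inequalities defining $\Omega_+$ strictly, and hence so do nearby nonreal points. The same holds for $\Omega_-$ just above $1-R(s-1)$.
\end{remark}

\section{Preconditioners built by updates}\label{sec3}

For diagonal $G$ and $\Theta^{(2)}$ one can write $S=\tilde A\tilde G^{-1}\tilde A^T$. Here $\tilde A$ is $A$ augmented by the columns of the identity that correspond to the nonzero entries of $\Theta^{(2)}$, and $\tilde G$ is $G$ augmented by the reciprocals of those entries. The procedure of \cite{bddm} applies a low-rank correction to an earlier Schur complement and returns $S_{upd}=\tilde A\tilde J^{-1}\tilde A^T$, with $\tilde J$ diagonal and positive definite.

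The ratios $\gamma_i=\tilde J_{ii}/\tilde G_{ii}$ are known. Let $\gamma_{\min}$ and $\gamma_{\max}$ be their extreme values, and let $N_+$ and $N_-$ be the numbers of ratios above and below 1.

\begin{corollary}\label{upd}
Let $\spec(X)\subset[a,b]$ with $0<a<1<b$.
\begin{itemize}
\item[(i)] For $\Sin=S_{upd}$, the enclosures of Theorem~\ref{extreme} and Corollary~\ref{bounds} hold with $s=\gamma_{\min}$ and $t=\gamma_{\max}$. There are at most $2\min\{n_+,N_+\}+2\min\{n_-,N_-\}$ nonreal eigenvalues.
\item[(ii)] For $\Sin=\gamma_{\max}S_{upd}$, the real eigenvalues satisfy
\[
\min\Big\{a,\frac{\gamma_{\min}}{b\,\gamma_{\max}}\Big\}\le\lambda\le b,
\]
and the nonreal ones lie in the disc with diameter $[a/(2-a),1]$. In particular, $\re\lambda>0$ and $|\im\lambda|<1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
For $y\in\R^m$ and $z=\tilde J^{-1/2}\tilde A^Ty$, we have $y^TSy=\sum\gamma_iz_i^2$ and $y^TS_{upd}y=\sum z_i^2$. Hence $\spec(S_{upd}^{-1}S)\subset[\gamma_{\min},\gamma_{\max}]$, as observed in \cite{bsz,bddm}. The identity $y^T(S-S_{upd})y=\sum(\gamma_i-1)z_i^2$ gives $m_\pm\le N_\pm$, so (i) follows with Theorem~\ref{count}. For (ii), apply Corollary~\ref{bounds} with $s=\gamma_{\min}/\gamma_{\max}$ and $t=1$, and use $\lambda_-(b,s)\ge s/b$. The proof of this inequality in Remark~\ref{compare} does not need $b<2$.
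\end{proof}

In \cite{bddm} it is suggested that $X$ be scaled to enforce $b<2$, although the experiments there use no scaling. By part (i), the unscaled spectrum stays in the right half-plane whenever $(b-2)(\gamma_{\max}-1)<2$. By part (ii), multiplying $S_{upd}$ by a known scalar achieves this for every $b$, without any estimate of the eigenvalues of $X$.

\section{Examples}\label{sec4}

In the following examples $a=1/2$, $b=3/2$ and $\Theta^{(2)}=0$, so the bounds of \cite{bddm} apply with $\omega=t$.

First let $s=1/100$ and $t=100$. For nonreal eigenvalues, (\ref{old2})--(\ref{old3}) give $0.2525\le\re\lambda\le75.75$ and $|\im\lambda|\le5$. Corollary~\ref{bounds} confines them to the discs with diameters $[1/3,1]$ and $[1,3]$, so $|\im\lambda|\le1$.

Interior eigenvalues can reduce the region further. Keep the same extreme values, and suppose that $\Sin^{-1}S$ has no eigenvalue in $(1/9,9)$ except possibly 1. A nonreal point of the two discs has $1/9<|\lambda|^2<9$. Then $g$ has constant nonzero sign on $\Sigma_S\setminus\{1\}$, and $\cV_S(\lambda)$ is empty. By Theorem~\ref{main} the whole spectrum is real for every admissible $A$, although both $X-I$ and $T-I$ are indefinite. No bound that uses only $a,b,s,t$ can detect this.

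Finally, the scalar quadratics (\ref{phi}) alone do not describe the nonreal spectrum. Take
\[
Q+\Theta^{(1)}=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad G=I,\qquad A=[1\ \ 0],\qquad\Sin=8/9,
\]
so that $s=t=9/8$. The eigenvalues of $\Pin^{-1}\cA$ are $3/4$ and $(19\pm i\sqrt{23})/16$. The nonreal pair has $|\lambda|^2=3/2$, whereas nonreal roots of $\varphi_{\mu,9/8}$ have $|\lambda|^2=9/8$ for every $\mu$. Here $d=\ell=1/8$, so the pair lies on the quartic boundary $d^2=(t-1)\ell$ of $\Omega_+$.

\section{Conclusion}

We have determined all the possible eigenvalues of a KKT matrix under an inexact CP, both for prescribed spectra of the two preconditioned blocks and for prescribed extreme eigenvalues. The results need no scaling assumption and cannot be improved without further information on the problem. They describe where a single eigenvalue can lie. Theorem~\ref{count} and Remark~\ref{gersh} constrain several eigenvalues at once, but we have not characterized the possible joint spectra. Convergence estimates for Krylov solvers would also have to account for nonnormality.

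\end{document}
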